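# Definite Memory Structures: Exact Forgetting in Finite Word Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stable recursive memory forgets its initial state asymptotically, but a rounded version of it may never do so. The usual time-invariant remedy is to store a window of the input, at a cost proportional to the memory depth. This paper reduces the dependence on depth exponentially. Consider a $d$-dimensional recursion on a compact convex set of diameter at most one that is a contraction, in any fixed norm, with time constant $\tau$. We construct a time-invariant finite-state machine with $O(d^3\log^3(d\tau/\epsilon))$ bits that follows the recursion within $\epsilon$, and whose entire state is a function of the last $O(\tau d^3\log^4(d\tau/\epsilon))$ inputs. It has no limit cycles or subharmonics under any input, and it recovers bit for bit from any corruption of its state. For linear recursions $O(d\log^2(d\tau/\epsilon))$ bits suffice. Only storage is counted. Without contraction, we find the worst-case cost up to logarithmic factors. Over a fixed finite alphabet, a $b$-bit machine that is accurate after $T$ samples from every state can be made to forget exactly with $O(\sqrt{bT}\log T)$ bits, and some mappings require $\Omega(\sqrt{bT/\log T})$.**

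***Index Terms*—Approximation theory, definite automata, discrete-time systems, echo state property, finite word length, limit cycles, neural networks.**

## I. Introduction

Much is known about approximating a nonlinear system by a memory stage followed by a memoryless stage [1]–[3]. Stiles, Sandberg, and Ghosh [3] identified the property that the memory stage needs. Their examples include gamma memories [4] and nonlinear habituation and pattern search units. The attraction of such recursive units is that a few numbers can summarize a long past, whereas a tapped delay line needs one register for each step of memory depth.

The result in [3] that holds for all time, Corollary 3, has a further ingredient. The units are applied to a sliding window of the input, so older samples are forgotten exactly. A literal implementation stores the window, which brings back the delay line. If the window is omitted, forgetting is at best asymptotic, and in finite word length it may not occur at all. Consider the leaky integrator

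$$s(t)=(1-1/\tau)\,s(t-1)+x(t)/\tau \tag{1}$$

with each result rounded to the nearest multiple of $\eta$. When $\tau>2$ and the input is zero, both $0$ and $\eta$ are fixed states, however small $\eta$ is. Restarting copies of the recursion at regular intervals removes such effects. That requires an external clock, and the units of [3] are required to be time-invariant.

In this paper *we ask whether a deep memory can be small, be time-invariant, and forget exactly.* A finite-state machine whose state depends only on its last $W$ inputs is called *definite* [5]. After $W$ steps, such a machine responds to every periodic input with the same period. Two copies started at different times, or in different states, agree bit for bit after $W$ common samples.

We show that every recursion that is a norm contraction on a compact convex set has a definite approximation whose storage is polynomial in the dimension and in the *logarithms* of the time constant and the accuracy. This covers stable linear filters, the gamma, habituation, and pattern search recursions, and contractive recurrent networks [6], [7]. For general machines over a fixed finite alphabet, the worst-case cost grows as the square root of the depth, up to logarithmic factors.

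The next section reviews earlier work. Section III presents the structure theorems and the lower bound. Section IV treats linear and nonlinear examples, and Section V discusses the scope of the results.

## II. Forgetting in Finite Word Length

Oscillations caused by rounding in recursive filters have long been studied [8], [9]. Their amplitude can be bounded [8], and suitable structures suppress them for zero input [10] or constant input [11]. Periodic inputs give rise to subharmonics [12]. Tail-canceling filters obtain a finite response with little arithmetic, but they keep the full delay line [13]. Even for (1), we know of no earlier deterministic time-invariant realization that forgets exactly under all inputs with storage sublinear in $\tau$.

For exact realization there is no conflict between size and forgetting. The minimal machine that computes a function of the last $T$ samples is already definite [5], and an analogous statement holds for filters with fading memory [14]. The conflict arises in approximation, because closeness of two states is not an equivalence relation. Sliding-window algorithms such as those in [15] and [16] constrain the output and allow the state to depend on older data or on the time. Programs whose state is determined by the window are studied in [17], for the purpose of derandomization.

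Our construction borrows several ideas. The alternative between finding a marker and finding periodicity goes back to Krieger [18]. We select markers by the deterministic coin tossing of Cole and Vishkin [19], alternated with the collapsing of runs as in [20]. We locate fixed points of contractions by a method like those given for the maximum norm in [21] and for $\ell_p$ norms in [22]. The step that handles an arbitrary norm is Greenberg's voting theorem [23].

The new step is to spread the passes of an adaptive search over successive blocks of the input, so that the blocks need not be stored. If two successive blocks give different results, the difference supplies a timing mark. If many give the same result, that result certifies a point which all of them nearly fix.

## III. Definite Memory Structure Theorems

Let $U$ be the set of input values, for example $[0,1]^n$. A *word* is a finite sequence in $U$, and $|w|$ is its length. A *past* is a left-infinite sequence in $U$; signals that start at time zero are padded with zeros. We write $xw$ for the past $x$ followed by the word $w$. A causal time-invariant mapping is described by a function $F$ from pasts to a normed space. The symbol $\log$ denotes the logarithm to base two.

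A *machine* consists of a finite set $Q$, a transition map $\delta:Q\times U\to Q$, and a memoryless output map $\gamma$ on $Q$. It has $b$ bits, for an integer $b\ge1$, if $|Q|\le2^b$. The state reached from $q$ on the word $w$ is $\delta_w(q)$.

*Definition 1:* A machine is *definite with window $W$* if $\delta_w$ is constant for every word $w$ of length $W$. Each past $x$ then determines a state $\sigma(x)$. The machine *approximates $F$ within $\epsilon$* if $\|\gamma(\sigma(x))-F(x)\|\le\epsilon$ for all $x$.

Ordinary rounding achieves something weaker. We say that a machine *tracks $F$ with tolerance $\epsilon$ and depth $T$* if

$$\|\gamma(\delta_w(q))-F(xw)\|\le\epsilon \tag{2}$$

for all states $q$, pasts $x$, and words $w$ with $|w|\ge T$. Call a state $q$ *correct* for $x$ if (2) holds for every word $w$, including the empty word. Two facts follow at once.

- If $q$ is correct for $x$, then $\delta_w(q)$ is correct for $xw$.
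- For a tracking machine and $|w|\ge T$, the state $\delta_w(q)$ is correct for $xw$ whatever $q$ is.

The next definition describes what must be known about a block of input. The block may be read several times.

*Definition 2:* A *labeling of cost $B$* consists of $r$ *passes*. Pass $j$ has a state set $\{0,1\}^{B_j}$, a transition map $\delta^j$, and a starting rule $A_j$, where $B_j\ge1$ and $\sum_jB_j=B$. The label $c(w)=(c_1,\dots,c_r)$ of a word is given by

$$c_j=\delta^j_w\big(A_j(c_1,\dots,c_{j-1})\big),\qquad j=1,\dots,r. \tag{3}$$

The labeling is *sufficient* for a tracking machine of depth $T$ if there is a map $a:\{0,1\}^B\to Q$ with the following property. Whenever $w_1,\dots,w_k$ have lengths in $[1,T]$, a common label $c$, and total length at least $T$, the state $a(c)$ is correct for every past ending in $w_1\cdots w_k$.

*Theorem 1:* Suppose a $b$-bit machine tracks $F$ with tolerance $\epsilon$ and depth $T\ge2$, and has a sufficient labeling of cost $B$. Then $F$ is approximated within the same $\epsilon$ by a definite machine with

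$$O\big((B+b+\log T)\log T\big)$$

bits and window $14BT(\lfloor\log T\rfloor+2)$. Its output values are among those of the given machine.

The proof is given in the Appendix. The definite machine reads each sample only once.

We now turn to recursions $s(t)=\phi_{x(t)}(s(t-1))$. Let $S\subset\Re^d$ be nonempty, compact, and convex, with diameter at most one in some norm. Suppose that each $\phi_u$ maps $S$ into $S$ and that

$$\|\phi_u(s)-\phi_u(s')\|\le\lambda\|s-s'\|,\qquad \lambda=1-1/\tau,\quad\tau\ge2. \tag{4}$$

Write $\phi_w$ for the composition along $w$. Each past determines a unique limiting state $F(x)\in S$, and $F(xw)=\phi_w(F(x))$. For $0<\epsilon\le1/2$ put

$$\Lambda=\log\frac{d\tau}{\epsilon},\qquad T=\Big\lceil\tau\ln\frac2\epsilon\Big\rceil,\qquad \eta=\frac{\epsilon}{12d\tau^3},\qquad \nu=\tau\eta .$$

Let $Q$ be a maximal subset of $S$ with pairwise distances greater than $\eta$. Every point of $S$ is within $\eta$ of $Q$. Comparing volumes gives $|Q|\le(1+2/\eta)^d$, so $b=O(d\Lambda)$.

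The *rounded machine* has state set $Q$, outputs its state, and moves from $q$ to a point of $Q$ within $\eta$ of $\phi_u(q)$. By induction,

$$\|\delta_w(q)-\phi_w(s)\|\le\lambda^{|w|}\|q-s\|+(1-\lambda^{|w|})\nu . \tag{5}$$

Since $\lambda^T\le\epsilon/2$ and $\nu\le\epsilon/2$, this machine tracks $F$ with tolerance $\epsilon$ and depth $T$. Every state within $\epsilon$ of $F(x)$ is correct for $x$.

By a *probe at $g$* we mean a pass that runs the rounded machine from a state within $\eta$ of $g\in S$. By (5), its result is within $\nu$ of $\phi_w(g)$.

*Lemma 1:* Suppose that for each label $c$ there is a $g\in S$ such that $\|\phi_w(g)-g\|\le5d\tau\nu$ for all words $w$ with label $c$ and length in $[1,T]$. Then the labeling is sufficient for the rounded machine.

*Proof:* Let $w_1,\dots,w_k$ be as in Definition 2, and let $e_i=\|F(xw_1\cdots w_i)-g\|$. Then $e_0\le1$ and $e_i\le\lambda^{|w_i|}e_{i-1}+5d\tau\nu$. Hence

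$$e_k\le\lambda^T+5d\tau^2\nu\le\epsilon/2+5\epsilon/12 .$$

Take for $a(c)$ a state within $\eta\le\epsilon/12$ of $g$. ■

The following is the main result.

*Theorem 2:* For any recursion on $S$ satisfying (4), and $0<\epsilon\le1/2$, there is a definite machine with outputs in $S$ that approximates $F$ within $\epsilon$. It has $O(d^3\Lambda^3)$ bits and window $O(\tau d^3\Lambda^4)$. The implied constants are absolute.

The proof is given in the Appendix. If the memory is followed by a $K$-Lipschitz memoryless stage, the output error is at most $K\epsilon$. The theorem can also be expressed as a statement about rounding.

*Corollary 1:* Under the same hypotheses, there are a set $Z\subset S$ with $\log|Z|=O(d^3\Lambda^3)$ and a rule $\rho:Z\times U\to Z$ such that

$$\|\rho(z,u)-\phi_u(z)\|\le4\epsilon$$

for all $z$ and $u$, and the recursion $z(t)=\rho(z(t-1),x(t))$ is definite.

*Proof:* We may assume that $S$ is not a single point. In the machine of Theorem 2, keep only the states $\sigma(x)$; they are closed under transitions. Represent them by distinct points of $S$, each within $\epsilon$ of the corresponding output. If $z$ represents $\sigma(x)$, then $z$ is within $2\epsilon$ of $F(x)$. Both $\phi_u(z)$ and the representative of $\sigma(xu)$ are therefore within $2\epsilon$ of $F(xu)$. ■

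So far we have relied on contraction. Theorem 1 also applies when nothing is known about the tracking machine.

*Corollary 2:* Let $U$ be finite. If a $b$-bit machine tracks $F$ with tolerance $\epsilon$ and depth $T\ge2$, then a definite machine with $O(\sqrt{bT}\log T)$ bits approximates $F$ within $\epsilon$. The implied constant depends only on $|U|$.

*Proof:* Fix $q_0\in Q$. If $b>T$, store the word $w$ of the last $T$ samples and output $\gamma(\delta_w(q_0))$.

Otherwise let $l=\lceil\sqrt{bT}\rceil$. The first pass records the length of the word, up to $T$, and its first $l$ samples. The next $\lceil T/l\rceil$ passes run the given machine, the first from $q_0$ and each later one from the preceding result. The cost is $O(\sqrt{bT})$.

Let $w_1,\dots,w_k$ be as in Definition 2. They have a common length $h$, and $j=\lceil T/h\rceil\le k$. The state reached from $q_0$ on the last $j$ words is correct, so it is enough to show that the label determines this state. If $h\le l$, the label contains the words themselves. If $h>l$, then $j\le\lceil T/l\rceil$. Each of the words carries $q_0$ to $c_2$, carries $c_2$ to $c_3$, and so on, so the state is $c_{j+1}$. Now apply Theorem 1. ■

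The square root cannot be avoided in general, even if a larger error and an arbitrarily long window are allowed.

*Theorem 3:* Let $0<\epsilon\le1/12$. There are positive constants $c_\epsilon$ and $C_\epsilon$ such that the following holds for all integers $D\ge1$ and $H\ge C_\epsilon$, with $T=DH$. Some $[0,1]$-valued function $F$ of the last $T$ samples of a binary input has these two properties.

1. A machine with at most $C_\epsilon D\log H$ bits tracks $F$ with tolerance $\epsilon$ and depth $T$.
2. Every definite machine that approximates $F$ within $1/4$ has at least $c_\epsilon\sqrt{DT}$ bits.

The proof is given in the Appendix. With $b=O(D\log T)$, the lower bound is $\Omega(\sqrt{bT/\log T})$.

To summarize, Theorem 1 reduces exact forgetting to the labeling of blocks. Theorem 2 shows that norm contractions have labelings of small cost. Corollary 2 and Theorem 3 show that, for general machines, the worst-case cost is $\sqrt{bT}$ up to logarithmic factors.

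## IV. Examples of Definite Memory Structures

For many memories the label can determine the whole map $\phi_w$ approximately, and no search is needed. Suppose that words with a common label satisfy

$$\|\phi_w(s)-\phi_{w'}(s)\|\le2(d+1)\nu\qquad\text{for all }s\in S. \tag{6}$$

Then Lemma 1 applies, with $g$ the fixed point of any one of these maps.

### A. Linear Examples

*Corollary 3:* If the recursion of Theorem 2 has the form $\phi_u(s)=As+\beta(u)$, then $O(d\Lambda^2)$ bits suffice.

*Proof:* Label a word by its length, up to $T$, and one probe at a fixed location in $S$. For words with the same label, $\phi_w-\phi_{w'}$ is a constant of norm at most $2\nu$. Thus (6) holds with $B=O(d\Lambda)$, and Theorem 1 applies. ■

Every stable linear state equation with bounded input satisfies (4) on a ball of a suitable norm. Its limit cycles can therefore be removed, for all inputs, at $O(\log T)$ times the storage bound for the rounded machine. For (1) the total is $O(\log^2(\tau/\epsilon))$ bits.

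For a gamma memory with taps $s_0,\dots,s_K$ and parameter $\mu$, use the norm $\max_j(1+1/K)^{-j}|s_j|$. Then (4) holds with $\tau=(K+1)/\mu$.

Nonlinearity is essential here even though the target is linear. A linear state equation of order $m$ that forgets exactly has a nilpotent state matrix, so its state depends on at most $m$ samples.

### B. Nonlinear Examples

*Corollary 4:* If the recursion of Theorem 2 has the form $\phi_u(s)=A(u)s+\beta(u)$, then $O(d^2\Lambda^2)$ bits suffice.

*Proof:* Choose a simplex of greatest volume in $S$, with volume measured in the affine hull of $S$. By Cramer's rule, every point of $S$ has barycentric coordinates in $[-1,1]$. Label a word by probes at the vertices. Since $\phi_w$ is affine, (6) holds with $B=O(d^2\Lambda)$. ■

A habituation unit [3] is the recursion

$$\phi_u(s)=s+\alpha\theta(1-s)-\theta su,\qquad s,u\in[0,1],$$

with $\alpha,\theta>0$ and $\alpha\theta+\theta<1$. It is affine in $s$ and satisfies (4) with $\tau=\max\{2,1/(\alpha\theta)\}$. Hence $O(\Lambda^2)$ bits per unit suffice.

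The recursive part of a pattern search unit [3] is $\phi_u(s)=\max\{\alpha s,u\}$, where $0<\alpha<1$ and $u\in[0,1]$ is the normalized template response. Here $\phi_w(s)=\max\{\alpha^{|w|}s,\phi_w(0)\}$. The length and a probe at zero give (6), and again $O(\Lambda^2)$ bits suffice.

For a fully connected network $\phi_u(s)=\tanh(As+\beta(u))$, the maps $\phi_w$ have no such simple form. Theorem 2 applies, after rescaling the norm, whenever $\|A\|_2<1$ or $\|A\|_\infty<1$.

## V. Discussion

We have shown that the exact forgetting provided by the window in [3] can be obtained, for contractive memories, without storing the window and without an external clock. Started in the state of the zero past, a definite machine has the boundedness, time-invariance, and causality required there. Being quantized, it gives up continuity.

The results have three limitations. First, they bound storage only. The starting rules used for Theorem 2 come from an existence theorem, and we make no claim about the cost of evaluating them. Second, the window exceeds the depth $T$ by a factor $O(B\log T)$. Third, the exponents in Theorem 2 are not claimed to be optimal. We do not know whether the second logarithm is needed even for (1).

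It also remains open whether Theorem 2 extends to all recursions that forget exponentially but are not contractions in any fixed norm. By Theorem 1, it would be enough to find sufficient labelings of small cost for them.

## Appendix

*Proof of Theorem 1:* Fix $q_0\in Q$ and let $L=\lfloor\log T\rfloor+2$. The machine consists of $L$ identical stages, numbered from zero, and an output register with values in $Q$.

At each step a stage receives the input sample and possibly a *tick*. It may *emit* a tick, and it may *offer* an element of $Q$. Stage $0$ receives a tick at every step. Stage $k+1$ receives the ticks emitted by stage $k$, in the same step. The output register takes the offer of the lowest stage that makes one, and otherwise is updated by $\delta$. The output is $\gamma$ of this register.

A stage is either in a single idle state or active. An active stage holds:

- an age $h\in\{0,\dots,T-1\}$ and a run length $\ell\in\{0,\dots,T\}$;
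- a state $z\in Q$;
- pass states $R=(R_1,\dots,R_r)$ and a name $N=(N_1,\dots,N_r)$, both in $\{0,1\}^B$;
- two colors $\kappa_1,\kappa_2\in\{0,\dots,2B-1\}$.

To *restart* means to set $h=0$, $z=q_0$, and $R_j=A_j(N_1,\dots,N_{j-1})$ for every $j$.

An idle stage waits for a tick. On receiving one, it sets $N,\ell,\kappa_1,\kappa_2$ to zero and restarts.

An active stage first feeds the sample to $z$ and to every $R_j$, and adds one to $h$. It then acts as follows.

1. *No tick.* If $h=T$, it offers $z$ and becomes idle.
2. *Repeat: a tick with $R=N$.* It replaces $\ell$ by $\min\{T,\ell+h\}$. If now $\ell=T$, it offers $a(N)$ and sets both colors to zero. It then restarts.
3. *Change: a tick with $R\ne N$.* Let $i\in\{0,\dots,B-1\}$ be the first bit position at which they differ. The *color* $\kappa$ of the change is $2i$ plus that bit of $R$. The stage emits a tick if $\kappa_2<\kappa_1$ and $\kappa_1>\kappa$. It replaces $(\kappa_2,\kappa_1)$ by $(\kappa_1,\kappa)$, sets $\ell=0$ and $N=R$, and restarts.

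A stage uses $O(B+b+\log T)$ bits, which gives the stated size. We use the following observation several times.

(∗) Suppose that a stage receives a tick at time $t$, and that among the next $2T-1$ steps no $T$ consecutive steps lack a tick. Then either a change occurs in $(t,t+2T)$, or repeats alone lead to a tick in $[t+T,t+2T)$. In the second case $\ell=T$ at that tick, whatever its earlier value was.

*Step 1: The stages forget exactly.* Give two copies of a stage the same samples and ticks for $(r+5)T$ steps, starting from arbitrary states. If $T$ consecutive steps contain no tick, both copies become idle and agree from then on.

Otherwise both are active from the first tick on. After the first tick, $h$, $z$, and $R_1$ agree. At each later tick, $N$ ends up equal to the value that $R$ had before the restart. By induction, $N_1,\dots,N_{j-1}$ and $R_1,\dots,R_j$ agree after tick $j$, for $j\le r$. Thus $N$ and $R$ agree entirely after tick $r+1$, which comes within $(r+1)T$ steps. From then on the copies see the same repeats and changes, with the same colors $\kappa$.

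Apply (∗) at tick $r+1$. Its second case makes $\ell,\kappa_1,\kappa_2$ agree. Its first case makes $\ell$ and $\kappa_1$ agree, and one more application, at that change, makes $\kappa_2$ agree. The copies therefore coincide after $(r+5)T\le6BT$ steps.

Taking the stages in order, their joint state depends only on the last $6BLT$ samples. Each two-sided input thus determines a unique run of the stages. Steps 2 and 3 concern this run.

*Step 2: Every offer is correct.* An active stage was restarted at its latest tick, $h$ steps earlier. An offer under rule 1 is therefore the state reached from $q_0$ on the last $T$ samples, and it is correct.

At a repeat, let $w$ be the block of samples since the preceding tick. Then $1\le|w|\le T$ and

$$N_j=R_j=\delta^j_w\big(A_j(N_1,\dots,N_{j-1})\big)\qquad\text{for all }j.$$

Comparison with (3) gives $N=c(w)$. Hence the blocks in an unbroken string of repeats all have label $N$. Such a string either has no beginning or begins with $\ell=0$. When $\ell=T$, it covers at least $T$ samples, so $a(N)$ is correct by Definition 2.

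*Step 3: Every $8BLT$ consecutive steps contain an offer.* After an emission we have $\kappa_2>\kappa_1$, and a stage does not emit on leaving the idle state. So no stage emits at two successive received ticks. It follows that the ticks received by stage $k$ are at least $2^k$ steps apart. For stage $L-1$ they are more than $T$ steps apart.

Suppose there is no offer at times $1,\dots,8BLT$. We claim that stage $k$ receives a tick at some time $t_k\in[1,1+8BTk]$. This holds for $k=0$.

Assume it for some $k\le L-2$. Since there is no offer, stage $k$ stays active after $t_k$, and its colors are not reset. By (∗), it undergoes $4B$ changes in $(t_k,t_k+8BT)$.

Successive changes have different colors, because if they use the same bit position then the second reverses the bit set by the first. A sequence with no equal neighbors and no interior local maximum first decreases and then increases. With $2B$ possible values, it has at most $4B-1$ terms. One of our $4B$ colors is therefore an interior local maximum, and the following change emits a tick. This proves the claim.

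Stage $L-1$ now makes an offer at time $t_{L-1}+T\le8BLT$, which is a contradiction.

*Step 4: Conclusion.* Start the whole machine in any state, and extend its input to the left in any way. After $6BLT$ steps the stages are on the run determined by the extended input. Within $8BLT$ further steps, the output register is overwritten by a correct state that does not depend on the initial state. Transitions and later offers keep it correct. The machine is thus definite with window $14BLT$, and its error is at most $\epsilon$. ■

*Proof of Theorem 2:* We first prove the special case of Greenberg's theorem [23] that we need.

*Lemma 2:* For every finite $C\subset S$ there is a $g\in S$ such that, for all $y\in S$,

$$\big|\{p\in C:\|p-y\|<\|p-g\|\}\big|\le\frac{d}{d+1}|C|. \tag{7}$$

*Proof:* Assume that $C$ is nonempty, and say that $y$ *beats* $g$ if (7) fails. The points beaten by a given $y$ form a relatively open subset of $S$.

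Suppose that every point is beaten. Choose a finite cover by such sets, belonging to points $y_i$, and a subordinate partition of unity $\psi_i$. By Brouwer's theorem, the map $g\mapsto\sum_i\psi_i(g)y_i$ has a fixed point $g$. By Carathéodory's theorem, $g$ is a convex combination of at most $d+1$ points that beat it.

For each of these points $y$, fewer than $|C|/(d+1)$ members $p$ of $C$ fail to satisfy $\|p-y\|<\|p-g\|$. Some $p$ therefore satisfies this inequality for all of them. This contradicts the convexity of the norm and proves the lemma.

We now define the labeling. Let $r=\lfloor(d+1)\ln|Q|\rfloor+1$ and $C_0=Q$. Given $C_{j-1}$, choose $g_j$ for it by Lemma 2, according to a fixed rule. Pass $j$ is a probe at $g_j$. With $c_j$ its result, put

$$C_j=\{p\in C_{j-1}:\|p-c_j\|<\|p-g_j\|\}.$$

The point $g_j$ depends only on $c_1,\dots,c_{j-1}$, as (3) requires. By (7), $|C_r|\le e^{-r/(d+1)}|Q|<1$, so $C_r$ is empty.

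Let $w$ be a nonempty word, let $s$ be the fixed point of $\phi_w$, and choose $p\in Q$ within $\eta$ of $s$. This point is removed in some pass $j$, which means that $\|p-g_j\|\le\|p-c_j\|$. Hence

$$\|s-g_j\|\le2\eta+\|s-c_j\|\le2\eta+\nu+\lambda\|s-g_j\|.$$

Since $2\eta\le\nu$, we obtain $\|s-g_j\|\le2\tau\nu$. Thus $\|\phi_w(g_j)-g_j\|\le4\tau\nu$, and $\|c_j-g_j\|\le4\tau\nu+\nu$.

Let $i$ be the first index minimizing $\|c_i-g_i\|$. The point $g=g_i$ depends only on the label, and

$$\|\phi_w(g)-g\|\le\nu+\|c_i-g_i\|\le4\tau\nu+2\nu\le5\tau\nu .$$

By Lemma 1 the labeling is sufficient. Its cost is $B=rb=O(d^3\Lambda^2)$. Since $T=O(\tau\Lambda)$ and $\log T=O(\Lambda)$, Theorem 1 completes the proof. ■

*Proof of Theorem 3:* Let $K$ be the largest even integer with $K^2\le\epsilon H/2$. Put $p=K-2$ and $k=p/2$. For large $C_\epsilon$ we have $k\ge12$, and $k$ is at least a constant multiple of $\sqrt{\epsilon H}$.

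A *sampler* that reads the binary input at time $t$ reads it next at time $t+K-x(t)$. Equivalently, it has an integer phase satisfying

$$\theta(t+1)=\theta(t)+1+x(t)\,\mathbf 1\{K\text{ divides }\theta(t)\}$$

and it reads when $K$ divides $\theta(t)$. The number of ones read during an interval is the increase in phase minus the length of the interval.

The phase map is nondecreasing and commutes with adding $K$. It therefore preserves the relation $0\le\theta'-\theta\le K$, which can be arranged initially by shifting $\theta'$ by a multiple of $K$. Consequently:

(∗∗) The numbers of ones read by two samplers running throughout the same interval differ by at most $K$.

Let $V$ be the number of ones read in the last $H$ samples by a sampler that starts by reading the oldest of them. Put $F_1=pV/H$. Since $V\le H/(p+1)+1$ and $H\ge p(p+1)$, the values of $F_1$ lie in $[0,1]$. Let $F$ at time $t$ be $F_1$ applied to the subsequence $\dots,x(t-2D),x(t-D),x(t)$.

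*Tracking.* Use a free-running counter to start a sampler every $K^2$ steps. Output $p/H$ times the count of the sampler that has run for at least $H$ and fewer than $H+K^2$ steps, and discard older samplers. By (∗∗), this differs from $F_1$ by at most

$$\frac pH\Big(\frac{K^2}{p+1}+1+K\Big)\le\frac{2K^2}{H}\le\epsilon .$$

There are $O(1/\epsilon)$ samplers at a time, each with $O(\log H)$ bits. For $F$, use $D$ such machines in rotation, and retain only the states that occur in runs on two-sided inputs. Since $F$ depends only on the last $T$ samples, (2) holds from each of these states.

*Sampling rates.* For $y\in\{0,1\}^k$, define the *frame* $y_0\,1\,y_1\,1\cdots y_{k-1}\,1$, of length $p$. Feed this frame periodically to a sampler that starts at position zero. Modulo $p$, its position advances by two after a zero and by one after a one.

If $y$ has $v$ ones, the sampler returns to position zero after $k+v$ readings. These take $(k+v+1)p$ steps and contain $2v$ ones. In any $H$ consecutive steps, its count is thus within $K$ of $\alpha(v)H/p$, where

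$$\alpha(v)=\frac{2v}{k+v+1}.$$

We have $\alpha(v)\le1/6$ for $v\le k/12$. Since $k\ge12$, we also have $\alpha(v)\ge11/12$ for $v\ge11k/12$.

*Lower bound.* Consider a definite machine with $m\le Dk/12$ bits. A *superframe* is an interleaving of $D$ frames, so there are $2^{Dk}$ superframes. The transition map of each has a constant power, and hence a fixed state. Some set $E$ of at least $2^{Dk-m}$ superframes therefore has a common fixed state $q$. After any sufficiently long concatenation of members of $E$, the machine is in state $q$, whatever its initial state.

At least $Dk-m$ of the $Dk$ free bits take both values within $E$. One of the $D$ interleaved streams thus contains at least $11k/12$ such bits. Let $y^+$ and $y^-$ be the coordinatewise maximum and minimum over $E$ of that stream's free bits. Then $y^+$ has at least $11k/12$ ones, and $y^-$ has at most $k/12$.

Readings are at least $p+1$ steps apart, so a sampler on that stream reads at most one position in each frame. For either sign, we can therefore choose successive members of $E$ so that the sampler reads exactly what it would read on the periodic input for $y^\pm$.

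Take a long initial string of superframes from each of these two inputs. Append the same number of zeros to both, stopping at the first one that belongs to the chosen stream. The machine ends in the same state in both cases.

The appended zero alters a count by at most one. By (∗∗) and the rates above, each value of $F$ is within

$$(2K+1)p/H\le2K^2/H\le1/12$$

of the corresponding $\alpha(v)$. One value is at most $1/4$ and the other is at least $5/6$. They differ by more than $1/2$, so the error exceeds $1/4$ on one of the two inputs.

Approximation within $1/4$ therefore requires $m>Dk/12\ge c_\epsilon\sqrt{DT}$. ■

## References

[1] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[2] I. W. Sandberg, "Structure theorems for nonlinear systems," *Multidimensional Syst. Signal Processing*, vol. 2, pp. 267–286, 1991.

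[3] B. W. Stiles, I. W. Sandberg, and J. Ghosh, "Complete memory structures for approximating nonlinear discrete-time mappings," *IEEE Trans. Neural Networks*, vol. 8, no. 6, 1997.

[4] B. de Vries and J. C. Principe, "The gamma model—A new neural model for temporal processing," *Neural Networks*, vol. 5, pp. 565–576, 1992.

[5] M. Perles, M. O. Rabin, and E. Shamir, "The theory of definite automata," *IEEE Trans. Electron. Comput.*, vol. 12, 1963.

[6] H. Jaeger, "The 'echo state' approach to analysing and training recurrent neural networks," GMD Rep. 148, 2001.

[7] J. Miller and M. Hardt, "Stable recurrent models," arXiv:1805.10369.

[8] I. W. Sandberg and J. F. Kaiser, "A bound on limit cycles in fixed-point implementations of digital filters," *IEEE Trans. Audio Electroacoust.*, vol. 20, 1972.

[9] T. A. C. M. Claasen, W. F. G. Mecklenbräuker, and J. B. H. Peek, "Effects of quantization and overflow in recursive digital filters," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 24, 1976.

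[10] A. Fettweis and K. Meerkötter, "Suppression of parasitic oscillations in wave digital filters," *IEEE Trans. Circuits Syst.*, vol. 22, 1975.

[11] P. S. R. Diniz and A. Antoniou, "More economical state-space digital-filter structures which are free of constant-input limit cycles," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 34, 1986.

[12] H. J. Butterweck, F. H. R. Lucassen, and G. Verkroost, "Subharmonics and other quantization effects in periodically excited recursive digital filters," *IEEE Trans. Circuits Syst.*, vol. 33, 1986.

[13] A. Wang and J. O. Smith, "On fast FIR filters implemented as tail-canceling IIR filters," *IEEE Trans. Signal Processing*, vol. 45, 1997.

[14] L. Grigoryeva and J.-P. Ortega, "Dimension reduction in recurrent networks by canonicalization," arXiv:2007.12141.

[15] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, vol. 31, 2002.

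[16] M. Ganardi, D. Hucke, D. König, M. Lohrey, and K. Mamouras, "Automata theory on sliding windows," arXiv:1702.04376.

[17] A. Modanese, "Pseudorandom generators for sliding-window algorithms," arXiv:2301.07384.

[18] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory Dynam. Syst.*, vol. 2, 1982.

[19] R. Cole and U. Vishkin, "Deterministic coin tossing with applications to optimal parallel list ranking," *Inform. Control*, vol. 70, 1986.

[20] K. Mehlhorn, R. Sundar, and C. Uhrig, "Maintaining dynamic sequences under equality tests in polylogarithmic time," *Algorithmica*, vol. 17, 1997.

[21] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *Proc. ACM Symp. Theory of Computing*, 2024.

[22] S. Haslebacher, J. Lill, P. Schnider, and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions," arXiv preprint, 2025.

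[23] J. Greenberg, "Consistent majority rules over compact sets of alternatives," *Econometrica*, vol. 47, 1979.
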